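# Small Base Station Association Without Orthogonal Resource Blocks: The Minimax Regret of Learning Interference From Acknowledgments

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the association of mobile users with small base stations that share spectrum. The fading distributions are unknown and need not belong to any parametric family, users arrive and move arbitrarily, and the only feedback is one acknowledgment bit per packet. The contextual bandit solution of Qureshi, Nika and Tekin removes interference with orthogonal resource blocks, on the grounds that the lack of channel state information requires this. We show that it does not. For $K$ interfering channels, $D$-dimensional contexts and $O(K)$ candidate associations per round, the minimax regret against the best association and power allocation of every round is $\tilde\Theta((K^2T)^{(D+1)/(D+2)})$ once $T$ exceeds a polynomial in the problem parameters. Interference therefore leaves the exponent of $T$ unchanged. The algorithm sends pilots of logarithmically increased power in a vanishing fraction of the rounds. Under moment conditions, merely lowering the power gives the same exponent with polynomial dependence on $K$. Some power control is indispensable: at fixed power, no algorithm has regret $T^{1-\kappa}$ times a polynomial in the problem parameters, for any $\kappa>0$.**

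***Index Terms*— Small base stations, user association, interference, contextual bandits, volatile bandits, minimax regret.**

## I. Introduction

Dense networks of small base stations (SBSs) gain capacity by reusing spectrum. Reuse makes the throughput of a link depend on which other links are active. At millimeter wave frequencies, the channel state information (CSI) that would predict this dependence quickly becomes outdated. Qureshi, Nika and Tekin [1] showed that mobile users can be assigned to SBSs without CSI. Their algorithm MUSIC observes a $D$-dimensional context for each link and one acknowledgment (ACK) per packet, and its worst-case regret is $\tilde O(T^{(D+1)/(D+2)+\epsilon})$. They argue, however, that the lack of CSI forces the SBSs onto orthogonal resource blocks, and they set the interference to zero. Their guarantee thus concerns a network that has given up reuse. We ask whether the network has to give it up.

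### A. Contributions

We keep the link curve of [1], allow a wider class of fading distributions, and restore the interference.

- We propose an algorithm, LAPIS, with regret $\tilde O((K^2T)^{(D+1)/(D+2)})$ plus a lower-order term when there are $O(K)$ candidate associations per round. The bound holds for every mobility pattern, against an oracle that optimizes associations and powers jointly.
- We prove a lower bound that matches the leading term in $T$, $K$ and the Lipschitz constant, up to logarithms.
- Under moment conditions, we obtain the optimal exponent without ever exceeding the nominal power. With a worse exponent, we also handle an unknown link curve.
- We prove that fixed-power algorithms cannot learn in a polynomial number of rounds, even when the users are static.

The main observation is that interference acts on throughput only through the Laplace transforms of the gains, and that interference-free ACKs at different powers measure these same transforms. Measuring them to the final accuracy would cost too much. A rough measurement, however, confines the throughput of each link, as a function of the whole network's action, to a small neighborhood of a known linear space of dimension $\tilde O(K)$. The rest is learned while sending data.

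### B. Comparison With Related Works

In the contextual combinatorial volatile bandits of [1]–[3], the mean outcome of a base arm does not depend on the other selected arms. The same is true of the general function approximation model of [4]. The association model of [5] absorbs interference into a fixed success probability for each link and rate.

Among works that retain interference, [6] represents it by a conflict graph, and [7] studies selfish bandit learners for spatial reuse. Network interference bandits [8] allow arbitrary dependence on neighbors, with regret exponential in the neighborhood size. Two generic reductions also apply to our problem. Treating the $K$ contexts seen by a user as a single context [9] raises the dimension to $KD$. Treating each fixed-power association as an arm of EXP4 [10] or SquareCB [11] costs a factor exponential in $K$. To our knowledge, no earlier bound for signal-to-interference-plus-noise ratio (SINR) interference under unknown fading is both polynomial in $K$ and of optimal order in $T$. Table I summarizes the comparison.

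TABLE I. Worst-case guarantees, omitting logarithms

| Framework | Interference | Regret |
|---|---|---|
| MUSIC [1] | No | $KT^{(D+1)/(D+2)+\epsilon}$ |
| Joint context [9] | Yes | Exponent $(KD+1)/(KD+2)$ |
| One arm per association [10], [11] | Yes | Exponential in $K$ |
| LAPIS, $O(K)$ candidates, large $T$ | Yes | $(K^2T)^{(D+1)/(D+2)}$, tight |

Several ingredients are borrowed. Laplace transforms are standard for analyzing interference with known statistics [12], [13], and predicting interference from single-sender measurements is an established empirical method [14]. Estimating a subspace before running a linear bandit appears in [15]. Our data rounds combine EXP4 with least-squares estimates and optimistic bonuses [16], optimal designs [17], and a doubly robust correction [18]. We also use barycentric spanners [19].

## II. Problem Formulation

### A. System Model

There are $K$ SBS channels (SBSCs). Each SBSC $c$ has a known set $\mathcal I(c)\subseteq[K]\setminus\{c\}$ of SBSCs that interfere with it. The model of [1] has $\mathcal I(c)=\emptyset$.

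In round $t\in[T]$, a finite set $\mathcal N_t$ of users is present. A *path* is a pair $(c,n)\in[K]\times\mathcal N_t$, and each path has a context in $\mathcal X=[0,1]^D$. The paths that may carry data form the set $\mathcal A_t$ of *base associations*. We assume $|\mathcal A_t|\le A$, where $A\ge K$. These sets and contexts form an arbitrary sequence, fixed in advance and revealed one round at a time.

A path with context $x$ has a random gain $h\ge0$ with unknown law $\nu_x$. Gains are normalized so that the noise power and the nominal transmit power both equal one. They are independent across paths and rounds, and are never observed. Define
$$W(\nu,\nu')=\inf\mathbb E\min\{1,|\ln(h/h')|\},$$
where the infimum is over couplings and the cost is zero when $h=h'=0$.

*Assumption 1:* For known $L,H\ge1$, every $\nu_x$ belongs to the set $\mathcal V$ of laws on $[0,\infty)$ with mean at most $H$, and $W(\nu_x,\nu_{x'})\le L\|x-x'\|_\infty$.

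This covers the channel model of [1]. There, a link is in one of three states, with probabilities that are Lipschitz in the context. Given the state, its gain is an arbitrary fading variable of finite mean, times a path loss whose logarithm is Lipschitz. Coupling the states and sharing the fading variable verifies the assumption.

### B. Actions, Pilots and the Regret

An *action* $a=(S,p)$ consists of a matching $S\subseteq\mathcal A_t$ and powers $p\in[0,1]^K$, with $p_c=0$ for unmatched $c$. For $e=(c,n)\in S$, write $h_j$ for the gain of path $(j,n)$. The SINR is
$$\gamma_e=\frac{p_ch_c}{1+I},\qquad I=\sum_{j\in\mathcal I(c)}p_jh_j .$$
As in [1, Assumption 1], the packet is decoded with probability $\theta(\gamma_e)=1-e^{-\gamma_e}$, independently across users. The learner observes the ACK bits $Y_e$, $e\in S$.

The learner may instead declare a *pilot round*, which earns nothing. At most two SBSCs transmit, and one user tries to decode one of them and reports its ACK bit. Pilots may use any path. Each theorem specifies the pilot powers.

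Let $F_e(a)$ be the success probability of $e$ in the current round, with $F_e(a)=0$ if $e\notin S$. Put $u_t(a)=\sum_eF_e(a)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a u_t(a)-u_t(a_t)\Big),$$
where $u_t(a_t)=0$ in pilot rounds.

Throughout, $T\ge3$ and $\lambda=\ln(KALHT)$. Constants $C$ depend only on $D$, and "poly" denotes a quantity at most $C(KALH\lambda)^C$.

### C. Form and Smoothness of the Expected Throughput

For a finite signed measure $\delta$ on $[0,\infty)$, let $|\delta|_{\rm TV}$ be its total variation norm, and put
$$\mathcal L_\delta(s)=\int e^{-sh}\delta(dh),\qquad \|\delta\|=\sup_{0\le s\le\ln T}|\mathcal L_\delta(s)|.$$
A single pilot of power $s$ on a path with law $\nu$ fails with probability $\mathcal L_\nu(s)$.

The function $F_e$ is multilinear in the laws $\nu_j$ of the paths $(j,n)$, $j\in\{c\}\cup\mathcal I(c)$. We extend it multilinearly to signed measures.

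*Lemma 1:* Let $e=(c,n)\in S$, and let all laws be in $\mathcal V$. Then
$$F_e(a)=\int_0^\infty\psi(s)e^{-s}\prod_{j\in\mathcal I(c)}\mathcal L_{\nu_j}(p_js)\,ds,\tag{1}$$
where $\psi$ depends only on $\nu_c$ and $p_c$, and $|\psi|\le H$. Moreover:

(i) Changing one law from $\nu$ to $\nu'$ changes $F_e(a)$, or the success probability of any pilot, by at most $W(\nu,\nu')$.

(ii) If one law is replaced by a signed measure $\delta$, then $|F_e(a)|\le2H(\|\delta\|+|\delta|_{\rm TV}/T)$.

### D. Properties of the Space of Fading Laws

*Lemma 2:* There is an integer $m\le C\lambda^2$ with the following properties.

(a) Some $\mathcal Q\subset\mathcal V$ with $\ln|\mathcal Q|\le C\lambda^3$ approximates every $\nu\in\mathcal V$ within $4/T$ in $\|\cdot\|$.

(b) There are $\beta_1,\dots,\beta_m\in\mathcal V$ such that every $\nu\in\mathcal V$ satisfies $\|\nu-\sum_iw_i\beta_i\|\le3m/T$ for some $w\in[-2,2]^m$.

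(c) There are $s_1,\dots,s_m\in[0,\ln T]$ such that all $\nu,\nu'\in\mathcal V$ satisfy
$$\|\nu-\nu'\|\le2m\max_i|\mathcal L_{\nu-\nu'}(s_i)|+6m/T.$$

Fix $e=(c,n)$, an order $r\ge1$, and estimates $\hat\nu_j\in\mathcal V$ for $j\in\mathcal I(c)$. Give the serving path and at most $r$ interfering paths laws from $\{\beta_1,\dots,\beta_m\}$, and give every other path its estimate. Each such choice defines a function $a\mapsto F_e(a)$. Let $V_e^r$ be the span of these functions. The learner knows this space, and its dimension is at most $K^rm^{r+1}$.

*Lemma 3:* Let all laws be in $\mathcal V$, with $\|\nu_j-\hat\nu_j\|\le\rho$ for $j\in\mathcal I(c)$. Then $F_e$ is within
$$\xi_r=H(K\rho)^{r+1}+C_rH(Km)^{r+1}/T$$
of an element of $V_e^r$, uniformly over actions. Here $C_r$ depends only on $r$.

## III. Algorithm

Our algorithm is *LAplace Pilots and Interference-aware Selection* (LAPIS). It uses one partition of $\mathcal X$ for pilot rounds and another for data rounds.

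*Pilot rounds.* Put
$$\tau=\frac{T^{-1/(D+4)}}{32mHK^3},\qquad \rho=14m\tau,\qquad b=32HKm\tau .$$
Partition $\mathcal X$ into $\lceil L/\tau\rceil^D$ equal cubes. A cube is *complete* once its paths have carried $\lceil2\lambda/\tau^2\rceil$ single pilots at each power $s_i$. Its estimate is then any $\hat\nu\in\mathcal V$ whose transform is within $2\tau$ of all $m$ observed failure frequencies. If there is no such law, the estimate is an arbitrary member of $\mathcal V$.

*Data rounds.* Let $\hat F_e$ be $F_e$ evaluated at the estimates, and let $\hat u=\sum_e\hat F_e$. Put $r=1$, $d=AK^rm^{r+1}$ and $\xi=\min\{b,2\xi_r\}$.

Partition $\mathcal X$ into $\lceil1/\varepsilon\rceil^D$ equal cubes, where $\varepsilon=(A/(K^3L^2T))^{1/(D+2)}$. A *model* $f$ assigns a law in $\mathcal Q$ to each cube. Let $\Lambda$ be one plus the logarithm of the number of models. Model $f$ recommends an action $a^f$ that maximizes its predicted throughput over
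$$\mathcal B_t=\{a:\hat u(a)\ge\max\hat u-2Kb\}.$$

Restrict $V_e^r$ to the finite set of recommended actions, and let $\varphi_e(a)$ be the vector of values of a basis. By the Kiefer–Wolfowitz theorem [17], some distribution $\pi_e$ on this set satisfies
$$\varphi_e(a)^\top(\mathbb E_{\pi_e}\varphi_e\varphi_e^\top)^{-1}\varphi_e(a)\le d/A$$
for every recommended $a$. Let $\pi$ be the average of the $\pi_e$ over $e\in\mathcal A_t$, and set
$$\eta=\min\Big\{\sqrt{\frac{\Lambda}{(1+K^2b)dT}},\ \frac1{6Kd}\Big\},\qquad\alpha=3Kd\eta .$$

**Algorithm 1 (LAPIS).** Give every model weight one. In each round:

1. If some path has its context in an incomplete cube, send that cube's next pilot on this path and end the round.
2. Let $q$ be the law of $a^f$ when $f$ is drawn in proportion to its weight. Play $a_t\sim\bar q=(1-\alpha)q+\alpha\pi$.
3. Put $G_e(a,a')=\varphi_e(a)^\top(\mathbb E_{\bar q}\varphi_e\varphi_e^\top)^{-1}\varphi_e(a')$, with $G_e=0$ if the basis is empty. Put $B(a)=\sum_e\sqrt{G_e(a,a)}$.
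4. With $Y_e=0$ for unplayed $e$, compute
$$\tilde u(a)=\hat u(a)+\sum_eG_e(a,a_t)\big(Y_e-\hat F_e(a_t)\big)+\xi B(a).\tag{2}$$
5. Multiply the weight of each model $f$ by $\exp(\eta\tilde u(a^f))$.

The pilots determine the space $V_e^r$, center the ACKs to reduce variance, and confine exploration to nearly optimal actions.

## IV. Theoretical Performance Analysis

### A. Main Results

All proofs are in the Appendix.

*Theorem 1:* Under Assumption 1, for every sequence of users and contexts, LAPIS satisfies
$$R(T)\le C\lambda^4L^{\frac D{D+2}}\Big(\frac AK\Big)^{\frac1{D+2}}(K^2T)^{\frac{D+1}{D+2}}+\mathrm{poly}\cdot T^{\frac{D+2}{D+4}} .$$
It sends at most $\mathrm{poly}\cdot T^{(D+2)/(D+4)}$ pilots, each of power at most $\ln T$.

The second term has a smaller exponent than the first for every $D\ge1$. The mean gain bound $H$ enters the first term only through $\lambda$.

*Corollary 1:* If the contexts lie in a known set of $J$ points, LAPIS with singleton cubes can be tuned so that $R(T)\le J\cdot\mathrm{poly}\cdot\sqrt T$. In particular, static users incur regret at most $\mathrm{poly}\cdot\sqrt T$.

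*Theorem 2:* Let $K\ge4$, $L\ge2$ and $T\ge C(KL)^D$. For every algorithm, even with unlimited pilot power, there is an instance of Assumption 1 with $A=K$ and $H=1$ on which
$$R(T)\ge C^{-1}L^{\frac D{D+2}}(K^2T)^{\frac{D+1}{D+2}} .$$

For $A=O(K)$ and $T$ beyond a polynomial threshold, Theorems 1 and 2 determine the minimax regret over the class in Assumption 1, up to logarithms. For larger $A$, the remaining gap is $(A/K)^{1/(D+2)}$.

The next two results never exceed the nominal power.

*Theorem 3:* In addition to Assumption 1, suppose that every gain has second moment at most $H^2$ and that every base association has mean gain at least $1/H$. Then an algorithm with all powers in $[0,1]$ achieves
$$R(T)\le\mathrm{poly}\cdot T^{\frac{D+1}{D+2}} .$$

*Theorem 4:* Replace the link curve by an unknown $\theta:[0,\infty)\to[0,1]$ satisfying
$$|\theta(\gamma)-\theta(\gamma')|\le L\min\{|\gamma-\gamma'|,|\ln(\gamma/\gamma')|\}.$$
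Under Assumption 1, an algorithm with all powers in $[0,1]$ achieves
$$R(T)\le C\lambda K^2L^2H\,T^{\frac{2D+4}{2D+5}} .$$

The transmit power in [1] is fixed. Under that restriction, interference is a real obstacle.

*Theorem 5:* For every integer $k\ge2$ there is $\kappa_k>0$ with the following property. Let $M\ge2$, $K=A=L=kM+1$ and $H=1$. For every algorithm whose data and pilot powers lie in $\{0,1\}$, some instance of Assumption 1 with static users gives
$$R(T)\ge\frac{\kappa_k}2\min\{T,\lfloor M^k/2\rfloor\}.$$
This holds even if the oracle is also restricted to fixed power.

Taking $T=\lfloor M^k/2\rfloor$ with $k$ large and $M\to\infty$ rules out every fixed-power bound of the form $\mathrm{poly}\cdot T^{1-\kappa}$ with $\kappa>0$. Corollary 1 gives regret $\mathrm{poly}\cdot\sqrt T$ on the same instances.

### B. Convergence and Complexity

The average loss of LAPIS decays as $\tilde O(T^{-1/(D+2)})$. For the frequency and distance contexts of [1] and $A=O(K)$, the leading regret term is $\tilde O(K^{3/2}T^{3/4})$. The total pilot energy is $o(T)$.

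These guarantees are statistical. LAPIS maintains exponentially many models and solves a nonconvex power allocation problem for each, so it is not computationally efficient. The degree of the polynomial in Theorem 3 is very large, and we have not tried to optimize it.

## V. Conclusion

ACKs and contexts suffice to learn the best association in a network that reuses spectrum, with the worst-case exponent of the orthogonal case and a polynomial cost in network size. Under unrestricted fading, this requires the ability to vary transmit power. Computationally efficient versions, and fading that is correlated across paths, remain open.

## Appendix

### A. Proof of Lemma 1

Let
$$\chi(y)=\sum_{i\ge0}\frac{(-y)^i}{i!(i+1)!}=\frac{J_1(2\sqrt y)}{\sqrt y}.$$
The Bessel function bound $|J_1(z)|\le|z|/2$ for real $z$ gives $|\chi|\le1$ on $[0,\infty)$. Termwise integration, which converges absolutely, gives
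$$1-e^{-v/z}=\int_0^\infty v\chi(vs)e^{-sz}ds\qquad(v\ge0,\ z>0).$$
Put $v=p_ch_c$ and $z=1+I$, and take expectations. Independence yields (1) with $\psi(s)=\mathbb E[p_ch_c\chi(p_ch_cs)]$.

For (i), $\theta$ takes values in $[0,1]$ and is 1-Lipschitz in $\ln\gamma$, while $\ln\gamma$ is 1-Lipschitz in each $\ln h_j$.

For (ii), if $\delta$ is on the serving path, then $F_e(a)=\mathbb E[\mathcal L_\delta(0)-\mathcal L_\delta(p_c/(1+I))]$, which is at most $2\|\delta\|$ in absolute value. Otherwise, split (1) at $s=\ln T$ to obtain the bound $H(\|\delta\|+|\delta|_{\rm TV}/T)$. ∎

### B. Proof of Lemma 2

Split $[0,\ln T]$ into an initial interval of length at most $1/(HT)$ and $O(\lambda)$ intervals $(y,2y]$. On the initial interval, $|\mathcal L_\nu-1|\le1/T$.

The transform is analytic and bounded by one in the right half-plane. Its Taylor coefficients in the variable $w=2s/(3y)-1$ therefore lie in $[-1,1]$. On $(y,2y]$ we have $|w|\le1/3$, so truncation at degree $\lceil\ln T\rceil$ has error at most $1/T$. Thus $\mathcal L_\nu$ is within $1/T$ of some $v_\nu$ in a fixed space $E$ of piecewise polynomials, of dimension $m\le C\lambda^2$.

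For (a), group the laws by their coefficients rounded down to multiples of $1/T$, and take one law from each group. There are at most $(2T+1)^m$ groups, each of diameter at most $4/T$.

Every bounded subset of an $m$-dimensional space contains $m$ elements, repetitions allowed, that express all its members with coefficients in $[-2,2]$ [19]. To see this, choose from the set a basis of its span with at least half the supremal absolute determinant, and apply Cramer's rule.

Applied to $\{v_\nu\}$, this gives (b) with error $(1+2m)/T$. Applied to the evaluation functionals on $E$, it gives points $s_i$ such that $\sup|v|\le2m\max_i|v(s_i)|$ for all $v\in E$. Taking $v=v_\nu-v_{\nu'}$ gives (c). ∎

### C. Proof of Lemma 3

Put $\ell_j=\mathcal L_{\hat\nu_j}(p_js)$ and $\Delta_j=\mathcal L_{\nu_j}(p_js)-\ell_j$. The factors of $\prod_j(\ell_j+v\Delta_j)$ lie in $[0,1]$ for $v\in[0,1]$. Taylor's theorem in $v$ gives
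$$\Big|\prod_j(\ell_j+\Delta_j)-\sum_{|U|\le r}\prod_{j\in U}\Delta_j\prod_{j\notin U}\ell_j\Big|\le\big(K\max_j|\Delta_j|\big)^{r+1}.$$
The right side is at most $(K\rho)^{r+1}$ for $s\le\ln T$, and at most $K^{r+1}$ for all $s$. Substitution in (1) therefore costs at most $H(K\rho)^{r+1}+HK^{r+1}/T$.

Expanding each $\Delta_j$ leaves a signed sum of at most $(2K)^r$ success probabilities. Each uses true laws on the serving path and on at most $r$ other paths, and estimates elsewhere.

Replace these true laws, one at a time, by the combinations in Lemma 2(b). By Lemma 1(ii), a single replacement costs at most $12Hm/T$. It also multiplies the sum of the absolute coefficients by at most $2m$. The total cost is at most $C_rHK^rm^{r+1}/T$. The coefficients do not depend on $a$, so the resulting function lies in $V_e^r$. ∎

### D. Technical Lemmas Used in the Proofs

*Lemma 4:* Run Steps 2–5 for at most $T$ rounds, with any $r\ge1$, $\varepsilon>0$ and $0\le\xi\le b\le1$. Suppose that in every round, each $\hat F_e$ takes values in $[0,1]$, vanishes when $e\notin S$, and satisfies $|F_e-\hat F_e|\le b$. Suppose also that $F_e-\hat F_e$ is uniformly within $\xi$ of $V_e^r$. Then the regret of these rounds is at most
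$$C\Big[\sqrt{(1+K^2b)dT\Lambda}+Kd\Lambda+\xi T\sqrt{Kd}+K^2(L\varepsilon T+H)\Big].\tag{3}$$

*Proof:* Since $\alpha\le1/2$, the definition of $\bar q$ gives
$$|G_e(a,a')|\le d/\alpha,\qquad\mathbb E_{a_t}G_e(a,a_t)^2=G_e(a,a),\qquad\sum_e\mathbb E_{a\sim q}G_e(a,a)\le2d .$$
Also, $G_e(a,\cdot)=0$ unless $a$ uses $e$, and $a$ uses at most $K$ base associations. Hence $\mathbb E_qB^2\le2Kd$ and $|\tilde u|\le3Kd/\alpha=1/\eta$.

*Bias.* Write $F_e-\hat F_e=v_e+z_e$, with $v_e\in V_e^r$ and $|z_e|\le\xi$. Both parts vanish when $e$ is unused. We have $\mathbb E[G_e(a,a_t)v_e(a_t)]=v_e(a)$, and Cauchy–Schwarz gives $|\mathbb E[G_e(a,a_t)z_e(a_t)]|\le\xi\sqrt{G_e(a,a)}$. Thus, given the past,
$$u_t(a)-K\xi\le\mathbb E\tilde u(a)\le u_t(a)+K\xi+2\xi B(a).\tag{4}$$

*Variance.* Given $a_t$, the residuals $Y_e-\hat F_e(a_t)$ are independent, because different users have disjoint sets of paths. Their variances are at most one, and their means are at most $b$ in absolute value. The middle term of (2) thus has conditional second moment at most $(1+Kb^2)\sum_eG_e(a,a_t)^2$. Since $d\ge K^2$,
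$$\mathbb E\,\mathbb E_q\tilde u^2\le3\big[K^2+2(1+Kb^2)d+2K\xi^2d\big]\le C(1+K^2b)d.\tag{5}$$

*Comparison with a model.* Since $\eta|\tilde u|\le1$, the exponential weights inequality [10] gives, for every $f$,
$$\sum_t\big(\tilde u(a^f)-\mathbb E_q\tilde u\big)\le\Lambda/\eta+\eta\sum_t\mathbb E_q\tilde u^2 .$$
As $|u_t-\hat u|\le Kb$, the set $\mathcal B_t$ contains an optimal action, and each of its members loses at most $4Kb$. Playing $\bar q$ instead of $q$ therefore costs at most $4Kb\alpha T=12K^2bd\eta T$. By (4) and (5), the regret against the recommendations of $f$ is at most
$$\Lambda/\eta+C\eta(1+K^2b)dT+C\xi T\sqrt{Kd}.$$

Finally, let $f$ assign to each cube a member of $\mathcal Q$ within $4/T$ of the true law at one point of that cube. By Lemma 1, $f$ predicts every $u_t(a)$ within $K^2(L\varepsilon+12H/T)$. Its recommendation loses at most twice this amount. Substituting $\eta$ proves (3). ∎

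Define $\mathcal S_\nu(p)=\int(1+ph)^{-1}\nu(dh)$.

*Lemma 5:* Let $\nu,\nu'\in\mathcal V$ and $0<\kappa\le1$. If $|\mathcal S_\nu-\mathcal S_{\nu'}|\le T^{-\kappa}$ on $[0,1]$, then $\|\nu-\nu'\|\le2\sqrt H\,T^{-\kappa^2/400}$.

*Proof:* Put $\sigma=T^{-\kappa}$, $\delta=\nu-\nu'$ and $g(z)=\int z(z+h)^{-1}\delta(dh)$. By hypothesis, $|g|\le\sigma$ on $[1,\infty)$. When $|\arg z|\le5\pi/6$, we have $|z+h|\ge|z|/2$, so $|g(z)|\le4$.

Apply the three-lines theorem to $v\mapsto g(1+e^v)$ on $0\le\operatorname{Im}v\le5\pi/6$, and use conjugate symmetry. This gives $|g|\le4\sigma^{1/5}$ on the contour $\Gamma=\{1+ye^{\pm2\pi i/3}:y\ge0\}$, on which $|z|\ge\sqrt3/2$. For $s>0$, the residue theorem and Fubini's theorem yield
$$|\mathcal L_\delta(s)|=\Big|\frac1{2\pi i}\int_\Gamma e^{sz}g(z)\frac{dz}z\Big|\le\frac{3\sigma^{1/5}e^s}s .$$
We also have $|\mathcal L_\delta(s)|\le Hs$. The geometric mean of the two bounds gives $|\mathcal L_\delta|\le2\sqrt H\sigma^{1/20}$ on $[0,s_0]$, where $s_0=(\kappa/10)\ln T$.

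In the right half-plane, $|\mathcal L_\delta|\le2$. Slit this half-plane along $(0,s_0]$. The conformal map $z\mapsto\sqrt{z^2-s_0^2}$ shows that the slit has harmonic measure $\omega=(2/\pi)\arcsin(s_0/s)$ at $s>s_0$. For $s\le\ln T$, we have $\omega\ge\kappa/20$. The maximum principle for $\ln|\mathcal L_\delta|$ gives $|\mathcal L_\delta(s)|\le(2\sqrt H\sigma^{1/20})^\omega2^{1-\omega}$, which proves the claim. ∎

### E. Proof of Theorem 1 and Corollary 1

If $\tau<1/T$ or $\varepsilon>1$, then $KT\le\mathrm{poly}$ and there is nothing to prove. Assume otherwise.

There are at most $\lceil L/\tau\rceil^Dm\lceil2\lambda/\tau^2\rceil\le\mathrm{poly}\cdot T^{(D+2)/(D+4)}$ pilots, and each costs at most $K$.

The pilot schedule depends only on the contexts, and at most $T$ frequencies are computed. By Hoeffding's inequality, all of them are within $\tau$ of their means with probability at least $1-1/T$. The complementary event contributes at most $K$ to the regret. Condition on pilot outcomes in the good event. This does not affect the gains or the decoding in data rounds.

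By Lemma 1(i), each frequency is within $2\tau$ of $\mathcal L_{\nu_x}(s_i)$ for every $x$ in its cube. A fitting estimate therefore exists, and Lemma 2(c) gives $\|\hat\nu-\nu_x\|\le8m\tau+6m/T\le\rho$. Lemma 1(ii) then gives
$$|F_e-\hat F_e|\le2HK(\rho+2/T)\le b\le K^{-2}.$$
Lemma 3 applies to both $F_e$ and $\hat F_e$, so the hypotheses of Lemma 4 hold.

In (3), we have $K^2b\le1$ and
$$d\le C\lambda^4AK,\qquad\Lambda\le C\lambda^3\varepsilon^{-D},\qquad\xi\le\mathrm{poly}\cdot T^{-2/(D+4)}.$$
Our choice of $\varepsilon$ equates $\sqrt{AKT\varepsilon^{-D}}$ with $K^2L\varepsilon T$, which gives the leading term. The other terms are at most $\mathrm{poly}\cdot T^{(D+2)/(D+4)}$, because $D/(D+2)\le(D+2)/(D+4)$.

For the corollary, use singletons in both partitions and put $D=0$ in $\tau$. The term $L\varepsilon T$ disappears, $\Lambda\le C\lambda^3J$, and there are at most $J\cdot\mathrm{poly}\cdot\sqrt T$ pilots. For static users, discard those without a base association. At most $AK$ contexts remain, and all are seen in the first round. ∎

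### F. Proof of Theorem 2

*Instance.* There are $N=\lfloor K/2\rfloor$ users. User $n$ has two SBSCs of its own, $c_n^0$ and $c_n^1$, which provide its only base associations. All SBSCs interfere with one another. Gains are Bernoulli with parameter $q(x)$, so Assumption 1 holds whenever $q$ is $L$-Lipschitz. Put
$$q_0=\frac1{20K},\qquad\epsilon=\Big(\frac{L^D}{640\cdot8^DK^2T}\Big)^{\frac1{D+2}},\qquad J=\Big\lfloor\frac L{4\epsilon}\Big\rfloor^D .$$
The condition on $T$ ensures that $\epsilon\le q_0/2$, $J\ge(L/(8\epsilon))^D$ and $N\le J\le NT$.

Choose $(2\epsilon/L)$-separated points $z_0,\dots,z_J\in[0,1/2]^D$. For $\sigma\in\{\pm1\}^J$, set
$$q(z_0)=q_0,\qquad q(z_j)=q_0+\epsilon\sigma_j,\qquad q(1,\dots,1)=1 .$$
These values extend to an $L$-Lipschitz function from $\mathcal X$ to $[0,1]$.

Base associations have context $(1,\dots,1)$. In each round, assign the next $N$ points of $z_1,\dots,z_J$ to the users, in cyclic order. All other paths from $c_n^1$ have the point assigned to $n$ as their context. Every remaining path has context $z_0$. Of a user's two SBSCs, call the one with the smaller interference parameter *good*.

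*Cost of a mistake.* Regard an unserved user as served by its bad SBSC at power zero. Each user is free of interference with probability at least $0.9$. The derivative of $u_t$ in any serving power is therefore at least $0.9/e-2Nq_0>0$. Raising all serving powers to one cannot decrease throughput.

At full power, moving one user to its good SBSC raises the throughput of every other user by at least $0.9\epsilon(\theta(1)-\theta(1/2))\ge\epsilon/5$. Hence each user not served by its good SBSC contributes at least $(N-1)\epsilon/5$ to the regret of the round. This includes pilot rounds.

*Information.* Flipping $\sigma_j$ affects only the at most $2NT/J$ rounds in which $z_j$ is assigned. We use the bound $(y-y')^2/(y'(1-y'))$ on the Kullback–Leibler divergence between Bernoulli laws with means $y$ and $y'$.

In a data round, a user served at power $p$ succeeds with a probability in $[0.9\theta(p),\theta(p)]$, and the flip changes this probability by at most $2\epsilon\theta(p)$. The divergence is at most $8\epsilon^2$ per user. A pilot involves at most one gain with context $z_j$, and even revealing that gain gives divergence at most $320K\epsilon^2$.

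By the chain rule, the total divergence is at most $320K^2T\epsilon^2/J\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. For uniformly random $\sigma$, each user in each round therefore misses its good SBSC with probability at least $1/4$. The average regret is at least $TN(N-1)\epsilon/20$. ∎

### G. Proof of Theorem 3

Put $\tau=T^{-1/(8D+10)}$, and partition $\mathcal X$ into $\lceil\tau^{-2}\rceil^D$ equal cubes. Pilots are now indexed by the pair of cubes that contain a base association and one of its interfering paths. As before, a round is a pilot round whenever an incomplete pair is present.

The serving SBSC uses power $\tau$. The interferer uses each power $p$ in a grid of $[0,1]$ that includes zero and has spacing $1/\lceil1/\tau\rceil$. Each power is repeated $\lceil2\lambda/\tau^4\rceil$ times. This takes at most $C\lambda\tau^{-4D-5}=C\lambda\sqrt T$ rounds.

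Let $x$ and $x'$ be the serving and interfering contexts, and let $\bar h\ge1/H$ be the mean of $\nu_x$. We use $|\theta(\gamma)-\gamma|\le\gamma^2/2$, Lemma 1(i) and Hoeffding's inequality. With probability at least $1-1/T$, all ACK frequencies satisfy
$$|\hat g(p)-\tau\bar h\,\mathcal S_{\nu_{x'}}(p)|\le C(H^2+L)\tau^2 .$$

We may assume $C'H^3L\tau\le\sqrt\tau$ for a large constant $C'$, since otherwise $KT\le\mathrm{poly}$. As $\mathcal S_{\nu_{x'}}(0)=1$, the ratio $\hat g(p)/\hat g(0)$ is within $CH^3L\tau$ of $\mathcal S_{\nu_{x'}}(p)$. Choose $\hat\nu\in\mathcal V$ that fits these ratios to the same tolerance.

The functions $\mathcal S_\nu$ are $H$-Lipschitz, so $|\mathcal S_{\hat\nu}-\mathcal S_{\nu_{x'}}|\le\sqrt\tau$ on $[0,1]$. Lemma 5 with $\kappa=1/(16D+20)$ gives $\|\hat\nu-\nu_{x'}\|\le\rho$, where now $\rho=2\sqrt H\,T^{-\kappa^2/400}$.

Take $r=\lceil400/\kappa^2\rceil$, which depends only on $D$. Then $d\le\mathrm{poly}$, and Lemma 3 gives $\xi_r\le\mathrm{poly}/T$. Apply Lemma 4 with $\hat F_e=0$, $b=1$, $\xi=\min\{1,\xi_r\}$ and $\varepsilon=T^{-1/(D+2)}$. ∎

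### H. Proof of Theorem 4

For a serving gain $h$ and an interfering gain $h_j$, put
$$g_0(p)=\mathbb E\theta(ph),\qquad g_j(p,p')=\mathbb E\,g_0\Big(\frac p{1+p'h_j}\Big).$$
These are success probabilities of pilots. They are $LH$-Lipschitz in each power and $L^2$-Lipschitz in each context.

Let $\tau=T^{-1/(2D+5)}$, and discretize the contexts and both powers with spacing $1/\lceil1/\tau\rceil$. Whenever an incomplete cube or pair of cubes is needed, send its next pilot. Use $\lceil2\lambda/\tau^2\rceil$ pilots per power setting. This takes at most $C\lambda\tau^{-2D-4}$ rounds. With probability at least $1-1/T$, the resulting step functions $\hat g_0$ and $\hat g_j$ have uniform error at most $\rho=CL^2H\tau$.

For each base association and each interferer $j$, choose a law $\hat\nu_j$ such that
$$\Big|\int\hat g_0\Big(\frac p{1+p'y}\Big)\hat\nu_j(dy)-\hat g_j(p,p')\Big|\le2\rho\qquad\text{for all }p,p'\in[0,1].$$
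The true law satisfies this condition, so a choice exists. It follows that
$$\Big|\int g_0\Big(\frac p{1+p'y}\Big)(\hat\nu_j-\nu_j)(dy)\Big|\le4\rho.\tag{6}$$

Lowering both powers imitates any background interference $I'\ge0$:
$$\frac{p_c}{1+I'+p_jy}=\frac p{1+p'y}\qquad\text{for }(p,p')=\frac{(p_c,p_j)}{1+I'}\in[0,1]^2 .$$
Conditioning on the other interferers, (6) shows that replacing $\nu_j$ by $\hat\nu_j$ changes $F_e(a)$ by at most $4\rho$, whatever laws the others have.

Replace all interfering laws in turn, and then replace $g_0$ by $\hat g_0$. This predicts every $u_t(a)$ within $4K^2\rho$. Playing a $\rho$-maximizer of the prediction gives
$$R(T)\le CK\lambda\tau^{-2D-4}+9K^2\rho T+K,$$
which is the stated bound. ∎

### I. Proof of Theorem 5

*Instance.* User $0$ has one SBSC of its own, and each user $j\in[k]$ has its own group of $M$ SBSCs. These provide the only base associations, and their gains equal one. All SBSCs interfere with one another.

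Paths from group $j$ to user $0$ have a law $\mu_j$ on $[0,1/4]$. The exception is one *marked* SBSC in each group, whose path has law $\mu_j+\delta_j$. All other gains are zero.

This requires $K+1$ contexts. Place them $1/K$ apart in the first coordinate and interpolate the laws by mixtures. Assumption 1 then holds with $L=K$.

Let $\phi(y)=1-e^{-1/(1+y)}$, and let $\mathbf 0$ and $\mathbf 1$ be the point masses at zero and one. We construct $\mu_j$ and $\delta_j$, independently of $M$, with three properties.

(C1) Let $\omega_j\in\{\mathbf0,\mu_j,\delta_j\}$ for each $j$. The integral $\int\phi\,d(\omega_1*\cdots*\omega_k)$ is zero if some but not all $\omega_j$ equal $\delta_j$. It equals $\kappa_k>0$ if all of them do.

(C2) $\iint\theta(h/(1+h'))\,\omega(dh)\,\omega'(dh')=0$ whenever one of $\omega,\omega'$ is $\delta_j$ and the other lies in $\{\mathbf0,\mathbf1,\mu_1,\dots,\mu_k,\delta_1,\dots,\delta_{j-1}\}$.

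(C3) Each $\delta_j$ has total mass zero, and $|\delta_j|\le\mu_j$.

*Construction.* Assign each homogeneous equation to the largest $j$ for which $\delta_j$ occurs in it. Once its predecessors are fixed, $\delta_j$ must satisfy at most $N=3^k+4k+3$ homogeneous linear equations.

Let $\mu_k$ be uniform on $[0,1/4]$. For $j<k$, let $\mu_j$ be uniform on $N+1$ points of $(0,1/4]$, with all the chosen points linearly independent over $\mathbb Q$. For $j=1,\dots,k-1$ in turn, take a nonzero solution $\delta_j$ on the support of $\mu_j$, scaled to satisfy (C3).

Each equation for $\delta_k$ has the form $\int g\,d\delta_k=0$. For (C2) and (C3), the function $g$ is analytic on $\mathbb C\setminus\{-1\}$. For (C1), it is
$$g_\sigma(h)=\int\phi(h+y)\,\sigma(dy),\qquad\sigma=\omega_1*\cdots*\omega_{k-1},$$
where not all $\omega_j$ equal $\delta_j$. Put $\sigma^*=\delta_1*\cdots*\delta_{k-1}$. We claim that $g_{\sigma^*}$ is not in the span of these constraint functions on $[0,1/4]$.

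Suppose that it is. The function $h\mapsto\phi(h+y)$ has exactly one singularity, at $-1-y$. By analytic continuation, $\sigma^*$ then agrees on $(0,\infty)$ with a linear combination of the other measures $\sigma$. Consider the functional
$$\sigma\mapsto\sum_{y_j\in\operatorname{supp}\mu_j,\ j<k}\sigma(\{y_1+\cdots+y_{k-1}\})\prod_{j<k}\delta_j(\{y_j\}).$$
By rational independence, these sums of points are distinct from one another and from all shorter sums. The functional is therefore positive at $\sigma^*$, and it vanishes if some $\omega_j=\mathbf0$. It also vanishes if some $\omega_j=\mu_j$, because $\mu_j$ is uniform and $\delta_j$ has mass zero. This contradiction proves the claim.

The component of $g_{\sigma^*}$ orthogonal to the constraint functions in $L^2(\mu_k)$ is thus nonzero, and it is bounded. Take a small positive multiple of it as $d\delta_k/d\mu_k$. All three properties follow.

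*Regret.* Call an action *winning* if it serves user $0$ and activates all $k$ marked SBSCs. At most one SBSC of each group is active in a data round. By (C1)–(C3), every other fixed-power action, and every fixed-power pilot, has the same feedback law and throughput as in the network without marks.

In that network, all actions that serve every user have the same throughput $u^*$. No fixed-power action does better, since serving user $0$ harms nobody, and serving user $j\ge1$ gains $\theta(1)$ while costing user $0$ at most $1/4$. With marks, the winning action has throughput $u^*+\kappa_k$.

Choose the marks uniformly at random. Until it plays the winning action, the algorithm can be coupled with its run on the network without marks, which is independent of the marks. Each round tests at most one of the $M^k$ markings. With probability at least $1/2$, no winning action is played in the first $\min\{T,\lfloor M^k/2\rfloor\}$ rounds, and each of these rounds then costs at least $\kappa_k$. ∎

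## References

[1] M. A. Qureshi, A. Nika, and C. Tekin, "Multi-user small base station association via contextual combinatorial volatile bandits," *IEEE Trans. Commun.*, vol. 69, no. 6, 2021.

[2] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," in *Proc. AISTATS*, 2020.

[3] L. Chen, J. Xu, and Z. Lu, "Contextual combinatorial multi-armed bandits with volatile arms and submodular reward," in *Proc. NeurIPS*, 2018.

[4] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," 2026, arXiv:2607.13686.

[5] X. Wu, H. Zeng, and B. Li, "Efficient user association and wireless scheduling with shorter time-scale rate adaptation," 2026, arXiv:2609.09387.

[6] M. Lelarge, A. Proutiere, and M. S. Talebi, "Spectrum bandit optimization," 2013, arXiv:1302.6974.

[7] F. Wilhelmi *et al.*, "Collaborative spatial reuse in wireless networks via selfish multi-armed bandits," 2017, arXiv:1710.11403.

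[8] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse, "Multi-armed bandits with network interference," in *Proc. NeurIPS*, 2024.

[9] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[11] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[12] F. Baccelli, B. Błaszczyszyn, and P. Mühlethaler, "An Aloha protocol for multihop mobile wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] K. A. Hamdi, "A useful lemma for capacity analysis of fading interference channels," *IEEE Trans. Commun.*, vol. 58, 2010.

[14] C. Reis, R. Mahajan, M. Rodrig, D. Wetherall, and J. Zahorjan, "Measurement-based models of delivery and interference in static wireless networks," in *Proc. ACM SIGCOMM*, 2006.

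[15] K.-S. Jun, R. Willett, S. Wright, and R. Nowak, "Bilinear bandits with low-rank structure," in *Proc. ICML*, 2019.

[16] P. L. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari, "High-probability regret bounds for bandit online linear optimization," in *Proc. COLT*, 2008.

[17] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[18] M. Dudík, J. Langford, and L. Li, "Doubly robust policy evaluation and learning," in *Proc. ICML*, 2011.

[19] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.
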